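# Sharp Worst-Case Exponents for the Global Hitting Time of the (1+1) Evolutionary Algorithm on Rastrigin-Type Landscapes

Claude

*Autonomous unpublished manuscript*

***Abstract*—We study how long the elitist (1+1) evolutionary algorithm with isotropic normal mutation needs to get below every nonglobal local minimum of a multimodal function in dimension $n$. The landscapes are rotated separable functions of Rastrigin type. Let $D$ be the depth of the innermost trap divided by its height above the optimum. We take the best step-size rule and the worst starting point with fitness $O(n)$ and squared gradient $\Omega(n)$. A single run then needs $\exp(n^{\min\{D,1\}+o(1)})$ iterations. With restarts the time is $\exp(n^{D/(1+D)+o(1)})$, which is always subexponential. For the standard RASTRIGIN function the exponent is about $0.951$. The upper bounds use two step sizes, and the lower bounds hold for every step-size adaptation. The proof couples the algorithm to $n$ independent diffusions, accurately enough to resolve events of stretched-exponentially small probability.**

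***Index Terms*—Computational complexity, evolutionary computation, multimodal optimization, restarts, stochastic processes.**

## I. Introduction

The runtime theory of elitist evolutionary algorithms (EAs) on continuous spaces is mostly a theory of local search. Agapie *et al.* [1] proposed to obtain global hitting times from the geometry of a single mutation and a renewal argument. They carried this out on the SPHERE and left deceptive landscapes aside.

For the (1+1)EA with step-size adaptation, convergence rates are known on the SPHERE [2], [13] and on strongly convex functions [17]. On nonconvex functions the algorithm has a critical limit point [9] and reaches an approximately stationary point in polynomial time [11]. Linear convergence of evolution strategies to local minima is treated in [8]. None of these results says how long it takes to find the best of exponentially many basins.

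We determine this time, at the level of the exponent, for a class of landscapes that contains RASTRIGIN. Moving one coordinate out of a false basin by a single isotropic mutation is exponentially unlikely, so one expects exponential time. We show that the restarted algorithm is faster.

The reason is that elitism constrains only the sum of the $n$ coordinate contributions. With long mutations, successes are rare and gain little. Each coordinate then moves like a slowly cooled particle and can climb over barriers. A run of $\exp(n^\kappa)$ iterations leaves about $n^{1-\kappa/D}$ coordinates trapped, and with probability about $\exp(-n^{1-\kappa/D})$ it leaves none. Restarts balance these two costs.

The paper makes this tradeoff rigorous in both directions:

1) a rule with two step sizes attains it from every nondegenerate starting point;
2) no step-size rule, even one that knows the landscape, does better from the worst such point.

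We know of no earlier subexponential bound for an elitist isotropic EA on RASTRIGIN. The analysis draws on the following earlier ideas.

1) The splitting of a mutation into a central and a lateral part is due to Beyer [4] and underlies the centroid calculus of [1].
2) Diffusion limits for the random walk Metropolis algorithm were obtained in [19] and, out of equilibrium, in [14]. They concern mutations of bounded length and typical behavior. We need polynomially long mutations and rare events.
3) The ratio $D$ is the exponent of slow cooling found by Huse and Fisher [12], and the difficulty of a landscape in Catoni's theory of annealing [5]. Our trapping estimate follows the pattern of Hajek's criterion [10].
4) A tilted Gaussian law is represented through Föllmer's drift [6], [15].
5) The tradeoff between run length and success probability is the usual one for restarts [16].

Approximate progress-rate calculations indicate that large recombining populations are much faster on RASTRIGIN [18]. Our subject is what mutation and elitism achieve alone.

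Section II states the results. Section III analyzes one successful mutation, and Section IV turns a run into a family of diffusions. Sections V and VI prove the upper and lower bounds. Section VII concludes.

## II. Landscapes and Hitting Times

We minimize
$$f(x)=\sum_{i=1}^n g(y_i),\qquad y=Q(x-x^*),$$
where $Q$ is orthogonal and $g$ satisfies the following condition.

| | |
|---|---|
| $\mathcal R$: | $g$ is smooth and even, $g(0)=0$, and $g(y)-y^2$ is bounded together with its first four derivatives. Moreover $\omega:=g''(0)=\max g''$. There are finitely many critical points. The first two positive ones are a nondegenerate maximum $z_1$ and a nondegenerate minimum $z_2$, with values $M>\Delta>0$. With $H:=M-\Delta$, we have $g(y)-g(y')\le H$ whenever $0\le y\le y'$. |

Put $D=H/\Delta$. Condition $\mathcal R$ implies $g\ge\Delta$ outside $(-z_1,z_1)$. Since $g\ge0$ and $g''\le\omega$, it also implies $g'^2\le2\omega g$.

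*Remark 1:* The function $g(y)=y^2+B(1-\cos2\pi y)$ satisfies $\mathcal R$ for all $B\ge1/2$. Indeed, $g'$ is positive on $(0,1/2]$, convex on $[1/2,1]$, negative at $3/4$ and positive at $1$. In the last requirement we may assume $y<1$, because subtracting $1$ from both arguments can only increase $g(y)-g(y')$. Then $g(y)\le M$, and either $y'<z_1$ or $g(y')\ge\Delta$. For RASTRIGIN ($B=10$) we get $M\approx20.251$, $\Delta\approx0.995$ and $D\approx19.35$. For $B=1/2$ we get $D\approx0.41$.

At iteration $m$ the (1+1)EA creates $P_m+\sigma_mZ_m$, with $Z_m$ standard normal, and keeps it if it is no worse than $P_m$. This event is a *success*. A *step-size rule* is any, possibly randomized, choice of $\sigma_m>0$ based on the past. By isotropy we assume $Q=I$ and $x^*=0$. The hitting time is
$$T=\inf\{m\mid f(P_m)<\Delta\}.$$
From then on the algorithm stays in a region whose only critical point is the global optimum.

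The admissible starting points are
$$\mathcal S(A)=\{x\mid f(x)\le An,\ |\nabla f(x)|^2\ge n/A\}.$$
For suitable $A$, a uniform point of a fixed box belongs to $\mathcal S(A)$ with probability $1-o(1)$.

*Theorem 2.1:* Assume $\mathcal R$, and let $0<\kappa<1$, $\epsilon>0$ and $A\ge1$. There is a rule with two step sizes, not depending on $Q$ or $x^*$, such that for large $n$ and every $P_0\in\mathcal S(A)$
$$P\{T\le\exp(n^\kappa)\}\ge\begin{cases}\exp(-n^{1-\kappa/D+\epsilon})&\text{if }\kappa\le D,\\ 1-o(1)&\text{if }\kappa>D.\end{cases}$$

*Theorem 2.2:* Assume $\mathcal R$, and let $0<\kappa<\min\{D,1\}$, $\epsilon>0$ and $R\ge z_2$. There is $q_0>0$ with the following property for large $n$. Let $P_0\in[-R,R]^n$ satisfy $f(P_0)\le q_0n$ and have at least $n^{1-\kappa/D}$ coordinates of modulus at least $z_2$. Then, for every step-size rule,
$$P\{T\le\exp(n^\kappa)\}\le\exp(-n^{1-\kappa/D-\epsilon}).$$

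*Definition 1:* An exponent $\alpha$ is *attainable* if, for every $A$ and all large $n$, some rule gives $P\{T\le\exp(n^\alpha)\}\ge1/2$ from every $P_0\in\mathcal S(A)$. It is *attainable with restarts* if this holds when the algorithm may return to $P_0$ at any time.

*Theorem 2.3:* Under $\mathcal R$, the infimum of the attainable exponents is $\min\{D,1\}$. With restarts it is
$$\frac{D}{1+D}=1-\frac{\Delta}{M}.$$

*Proof:* Give $\lceil n^{1-\kappa/D}\rceil$ coordinates the value $z_2$ and the others a small positive constant. This point satisfies the hypotheses of Theorem 2.2 and lies in some $\mathcal S(A)$. Hence no exponent below $\min\{D,1\}$ is attainable.

If $D<1$, Theorem 2.1 attains every exponent above $D$. Exponents above $1$ are attained by $\sigma=1$. Indeed, $|P_m|^2=O(n)$, so each iteration hits a ball of constant radius around $0$ with probability $\exp(-O(n\ln n))$.

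With restarts, cut every run after $\exp(n^\kappa)$ iterations, where $\kappa=D/(1+D)=1-\kappa/D$. Theorem 2.1 and Wald's equation give $E(T)\le\exp(n^\kappa+n^{\kappa+\epsilon})$. Conversely, let $\kappa<D/(1+D)$. The first $\exp(n^\kappa)$ iterations contain at most that many runs. By Theorem 2.2, the probability that one of them succeeds is at most $\exp(n^\kappa-n^{1-\kappa/D-\epsilon})$, which tends to zero for small $\epsilon$. ■

## III. Geometry of a Successful Mutation

Write $\ell=\ln n$, $L=\sup|g''|$, and
$$q(x)=\frac{f(x)}n,\qquad a(x)^2=\frac1n\sum_i g'(x_i)^2,\qquad b(x)=\frac1n\sum_i g''(x_i).$$
Thus $a^2\le2\omega q$. Fix $\kappa$, choose $\iota>0$ with $4\iota<\min\{1-\kappa,\kappa/(2D)\}$, and put $\rho=n^{-\iota}$.

An event is *negligible* if its probability is at most $\exp(-c\rho^4n)$. A union of $\exp(O(n^\kappa))$ such events is again negligible. Throughout, $n$ is large, and $c,C$ are positive constants independent of $n$, of the starting point and of the rule.

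A step size is *small* at $x$ if $\sigma\le\rho^2a(x)$. We associate with it
$$r=\sigma\sqrt n,\qquad\tau=\frac{\sigma^2}2,\qquad\bar s=\frac{\sigma^2}{a^2}+\frac{\sigma}{a\sqrt n}.$$
The first lemma writes a successful mutation as an unconditioned one plus a gradient step. It controls the error in each coordinate separately.

*Lemma 1:* Let $q(x)\le A$ and let $\sigma$ be small. The success probability is at least $c\exp(-Cr^2/a^2)$. The mutation $\xi$ conditioned on success can be constructed together with a standard Brownian motion $W$ in $\Re^n$ and scalars $Z_0,k,U$ such that:

1) $Z_0$ is standard normal and $|k|\le Cr/a$. Given $k$, the sum $k+U$ is a standard normal variable conditioned to exceed $k$.
2) Outside a negligible event, with $d=f(x)-f(x+\xi)$,
$$k=\frac{r(b+O(\rho))}{2a},\qquad d=raU(1+O(\rho)),\qquad\sigma U\le C\rho r,\tag{1}$$
and for every $i$
$$\xi_i=\sqrt2W_i(\tau)-\frac{\sigma(Z_0+k+U)}{a\sqrt n}g'(x_i)+O\Big(\bar s\big[\rho(1+|x_i|)+\max_{t\le\tau}|W_i(t)|\big]\Big).\tag{2}$$

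*Proof:* Let $v=\nabla f(x)/(a\sqrt n)$, let $\Pi$ project onto $v^\perp$, and write $\xi=w-\sigma\zeta v$ with $w\in v^\perp$. Then
$$f(x+\xi)-f(x)=-ra\zeta+\Psi(\xi),\qquad|\partial_i\Psi(\xi)|\le L|\xi_i|.$$
On the cylinder $|w|\le2r$, $\sigma|\zeta|\le r$, the derivative of this expression in $\zeta$ is $-ra(1+O(\rho^2))$. There the success set is therefore $\{\zeta\ge k(w)\}$, with $|k|\le Cr/a$. Implicit differentiation gives
$$\nabla k=\frac{\Pi\nabla\Psi(w-\sigma kv)}{ra(1+O(\rho^2))},\qquad|(\nabla k)_i|\le\frac{C(|w_i|+r|v_i|)}{ra}.\tag{3}$$
Set $k(w)=k(2rw/|w|)$ for $|w|>2r$. This preserves the bounds on $k$ and $(\nabla k)_i$.

The set $\{\zeta\ge k(w)\}$ has Gaussian measure at least $c\exp(-Cr^2/a^2)\ge c\exp(-C\rho^4n)$. The complement of the cylinder has measure at most $e^{-cn}$. This proves the first assertion. It also allows us, up to a negligible event, to condition on $\{\zeta\ge k(w)\}$ instead of on success. Put $U=\zeta-k$.

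For a standard normal vector $Z$,
$$\Psi(\sigma Z)=\frac{\sigma^2}2\sum_i g''(x_i)Z_i^2+O\Big(\sigma^2\sum_iZ_i^2\min\{\sigma|Z_i|,1\}\Big).\tag{4}$$
By Bernstein's inequality this equals $r^2(b/2+O(\rho))$, except with probability $\exp(-c\rho^2n)$. This bound survives the conditioning. Also $U\le|k|+\rho\sqrt n$ outside a negligible event. Hence $\Psi(w-\sigma kv)=\Psi(\xi)+O(\rho r^2)$, and (1) follows.

The conditioned law of $w$ is the Gaussian law weighted by $F(w)=\Phi(-k(w))$, where $\Phi$ is the normal distribution function. By (3),
$$|(\nabla\ln F)_i|\le C(\bar s/\tau)(|w_i|+r|v_i|).$$
The weight $F$ is Lipschitz and bounded below. Föllmer's construction [6], [15] therefore realizes this law as that of $w_\tau$, where $w_0=0$ and
$$dw_t=\sqrt2\,\Pi\,dW+\psi_t\,dt,\qquad\psi_t=2E[\nabla\ln F(w_\tau)\mid\mathcal F_t].$$

Fix $i$ and let $\chi_t=|w_{t,i}|+r|v_i|$. The tower property gives
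$$E[\chi_\tau\mid\mathcal F_t]\le\chi_t+\sigma+C\bar s\,E[\chi_\tau\mid\mathcal F_t].$$
Since $\bar s=o(1)$, we obtain $|\psi_{t,i}|\le C(\bar s/\tau)(\chi_t+\sigma)$. Outside a negligible event, $\max_t|\langle W(t),v\rangle|\le r$, and then
$$\max_t\chi_t\le C(\max_t|W_i|+r|v_i|)+\tau\max_t|\psi_{t,i}|.$$
These two inequalities yield $\tau\max_t|\psi_{t,i}|\le C\bar s(\max_t|W_i|+\sigma+r|v_i|)$. Finally, $r|v_i|\le L\rho^2|x_i|$ and $\sigma\le C\rho^2$. Taking $Z_0=\sqrt2\langle W(\tau),v\rangle/\sigma$ gives (2). ■

We record two elementary properties of the normal overshoot $U$:
$$P\{raU\ge c\min(ra,a^2)\mid k\}\ge\tfrac12,\qquad P\{kU>y\mid k\}\le e^{-y}\quad(k>0).\tag{5}$$

## IV. Continuous EA Is a Family of Diffusions

Let $X_j$ be the point after $j$ successes. Quantities belonging to the next success carry the index $j$. Put $t_0=0$ and $t_{j+1}=t_j+\tau_j$, and let $X(t)=X_j$ on $[t_j,t_{j+1})$. From now on, *time* means this clock and not the number of iterations.

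Concatenating the Brownian motions of Lemma 1 gives one standard Brownian motion $W$, which we continue independently after the run ends. Its coordinates are independent, and its increments after time $t$ are independent of $X(t)$.

| Quantity | Interpretation |
|---|---|
| $t$ | half the accumulated variance per coordinate of the successful mutations |
| $d_j$ | fitness gain of a success |
| $s_j=(\tau_jb_j+d_j/n)/a_j^2$ | length of its gradient step |
| $\beta(t)=s_j/\tau_j$ on $[t_j,t_{j+1})$ | inverse temperature, common to all coordinates |

The leading part $b/a^2$ of $\beta$ is known in physics as the configurational inverse temperature [20].

Fix a small $\eta>0$ and put $u=\sqrt\eta$. Constants in $O(\eta)$ and numbered constants $C_1,C_2,\dots$ depend only on $g$ and $\kappa$. Other constants may depend on $\eta$. A large constant $\gamma_0$ is chosen last, and $q_0=1/(2\gamma_0)$.

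If $q\le q_0$, at most a fraction $O(\eta)$ of the coordinates lie outside $[-u,u]$. Hence $b=\omega+O(\eta)$, and
$$\beta\ge b/a^2\ge(1-O(\eta))/(2q).\tag{6}$$

### A. Representation of a Run

Let $\Omega_i$ be the largest oscillation of $\sqrt2W_i$ over subintervals of $[0,n]$ of length $\sqrt\rho$.

*Proposition 1:* Consider a run with $q\le q_0$, at most $\exp(n^\kappa)$ successes, all small, and duration at most $n$. Outside a negligible event there are continuous paths $\tilde X_i$, starting at $X_i(0)$, such that
$$d\tilde X_i=\sqrt2\,dW_i-\beta(t)\big(g'(\tilde X_i)+\vartheta_i\big)dt,\tag{7}$$
$$|\vartheta_i|+|\tilde X_i-X_i|\le C\big(\sqrt\rho\,(1+|\tilde X_i|)+\Omega_i\big).$$

*Proof:* Put $s'_j=\sigma_jZ_{0,j}/(a_j\sqrt n)$. By Lemma 1, $s_j=O(\rho^2)$, and the increment of coordinate $i$ in step $j$ is the increment of $\sqrt2W_i$ plus
$$-(s_j+s'_j)g'(X_{j,i})+O\big((s_j+\bar s_j)[\rho(1+|X_{j,i}|)+\Omega_i]\big).\tag{8}$$

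We claim that, outside a negligible event, every string of consecutive steps satisfies
$$\Big|\sum s'_j\Big|\le\rho\Big(1+\sum s_j\Big),\qquad\sum(\bar s_j+|s'_j|)\le C\Big(\rho+\sum s_j\Big).\tag{9}$$
Each bound follows from an exponential supermartingale and a union over the first index of the string.

For the first bound, $s'_j$ is conditionally centered normal with variance $\sigma_j^2/(a_j^2n)\le Cs_j/n$. We use the exponential parameter $\pm c\rho n$.

For the second, use the parameter $n$. The conditional mean of $\exp(n|s'_j|)$ is at most $\exp(2n\bar s_j)$. If $r_j\ge a_j$, then $s_j\ge c\bar s_j$. If $r_j<a_j$, then $n\bar s_j\le2$, and (5) gives $s_j\ge c\bar s_j$ with conditional probability at least $1/3$. In both cases the conditional mean of $\exp(-ns_j)$ is at most $\exp(-cn\bar s_j)$. This proves (9).

Group the steps into blocks with $\sqrt\rho\le\sum s_j\le2\sqrt\rho$. Suppose coordinate $i$ starts a block at $y$, and put $\mathcal E=\sqrt\rho(1+|y|)+\Omega_i$. The block lasts at most $\sqrt\rho$, so by (8) and (9) the coordinate moves by $O(\mathcal E)$ within it. Replacing $g'(X_{j,i})$ by $g'(y)$ and using (9) again, we find that the sum of (8) over the block is
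$$-\Big(\sum s_j\Big)\big(g'(y)+O(\mathcal E)\big).$$
Define $\tilde X_i$ by spreading this sum over the block in proportion to $\beta\,dt$. In a final incomplete block use the drift $-\beta g'(y)$. ■

We shall repeatedly use *pathwise comparison*. Two paths with the same Brownian part remain ordered if one has a Lipschitz drift function that bounds the drift of the other. This is Gronwall's inequality for their difference, so the paths $\tilde X_i$ need not be adapted. Each comparison process will use only its own $W_i$, which restores independence across coordinates.

Let $h=1/\lceil C\ell\rceil$. Multiples of $h$ are *grid times*, and the intervals between them are *windows*. Coordinate $i$ is *regular* if $\Omega_i\le\rho^{1/5}$ and $\sqrt2W_i$ oscillates by at most $u/8$ on every window in $[0,n]$. For $C$ large this fails with probability at most $n^{-10}$. Hence
$$P\{\text{at least }N\text{ coordinates are irregular}\}\le e^{-N}.\tag{10}$$

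Suppose $q\le1/(2\gamma)\le q_0$. By (6) and (7), on any fixed compact interval without critical points,
$$\text{a regular }\tilde X_i\text{ has downhill drift of modulus at least }\gamma'|g'|,\qquad\gamma':=(1-C_1\eta)\gamma.\tag{11}$$
In particular, if $|X_i|\le y$ at a grid time, with $u/4\le y\le u$, then $|X_i|\le y+u/8+o(1)$ throughout the next window. Counts of coordinates near the origin therefore need checking only at the polynomially many grid times.

### B. Control of the Temperature

Let $\mu(t)$ be the fraction of coordinates with $|X_i(t)|>u$. For a fixed $R\ge z_2$, put $q_{\rm far}(x)=n^{-1}\sum_{|x_i|>R}x_i^2$.

*Lemma 2:* In the setting of Proposition 1, outside a negligible event, at all times
$$\frac1n\sum_{|X_i(t)|>u}X_i(t)^2\le C\Big(\mu\ln\frac e\mu+\rho+e^{-2t}q_{\rm far}(X(0))\Big).$$

*Proof:* Above the level $C(1+\Omega_i)$ the drift in (7) is at most $-\tilde X_i$, because $\beta\ge1$. By comparison,
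$$|X_i(t)|\le C\big(1+\Omega_i+e^{-t}|X_i(0)|+\Xi_i^+(t)+\Xi_i^-(t)\big),$$
where $d\Xi^\pm_i=-\Xi_i^\pm dt\pm\sqrt2\,dW_i$, started and reflected at $0$.

On a given unit interval, let $\Theta_i$ be the maximum of $\Omega_i+\Xi_i^++\Xi_i^-$. These variables are independent and satisfy $E\exp(c\Theta_i^2)\le2$. Thus $P\{\sum_{i\in I}\Theta_i^2>y\}\le2^{|I|}e^{-cy}$ for every set $I$. Take a union over the at most $(e/\mu)^{\mu n}$ sets of size $\mu n$, over the sizes, and over the unit intervals. ■

A point is *calm* if the coordinates outside $[-u,u]$ contribute at most the fraction $\eta$ of its fitness. At a calm point with $q\le q_0$,
$$a^2=2\omega q(1+O(\eta)),\qquad b/a^2=(1+O(\eta))/(2q).\tag{12}$$
Define potentials $G_\pm$ by $G_\pm(0)=0$ and $G_\pm'(y)=g'(y)\pm C_2\eta(1+|y|)$. The *$G$-diffusion* is
$$dY=-\gamma G'(Y)dt+\sqrt2\,dW_i.$$

*Lemma 3:* Suppose that on some time interval the state is calm and $q=(1+O(\eta))/(2\gamma)\le q_0$. Let $i$ be regular. On that interval:

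1) $\tilde X_i$ exceeds by at most $O(\eta)$ the $G_-$-diffusion started above it and reflected at $0$ and $n$;
2) $\tilde X_i$ falls at most $O(\eta)$ below the $G_+$-diffusion started below it, until the latter reaches $z_2$.

The mirror statements hold for $-\tilde X_i$.

*Proof:* Write $\beta=b/a^2+\beta_1$. By (12), $b/a^2=\gamma(1+O(\eta))$ and $\int\beta_1\,dt\le\sum d_j/(na_j^2)=O(\eta)$. Choose $R_0>z_2+1$ with $g'(y)\ge y$ for $y\ge R_0$, and put
$$\hat X=\tilde X_i+\int\beta_1\,(g'(\tilde X_i)+\vartheta_i)\,1\{|\tilde X_i|\le R_0\}\,dt.$$
Then $|\hat X-\tilde X_i|=O(\eta)$. The drift of $\hat X$ is $-\gamma[g'(\hat X)+O(\eta)(1+|\hat X|)]$, plus a term that acts only when $|\tilde X_i|>R_0$ and points toward the origin. Both assertions follow by comparison. Reflection at $n$ is harmless, since elitism gives $|X_i|=O(\sqrt n)$. ■

### C. One-Dimensional Estimates

The following facts are classical.

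*Lemma 4:* Let $G'$ be Lipschitz, let $y<z$ be fixed, and let $\gamma$ be large. The $G$-diffusion has the following properties.

1) Started at or below $y$, it reaches $z$ before time $t$ with probability at most $t\exp(-\gamma[G(z)-G(y)-\eta])$.
2) Started at or below $y$, it is at every time stochastically smaller than the law proportional to $e^{-\gamma G}$ on $[y,\infty)$, if that law exists.
3) Reflected at $n$, it reaches $0$ from any point of $[0,n]$ in expected time at most $\iint_{0<w<w'<n}e^{\gamma(G(w)-G(w'))}dw\,dw'$.
4) Started at or above $y$, it reaches $[z,\infty)$ within one time unit with probability at least $\exp(-\gamma[\int_y^z(G')^++\eta])$.

Parts 1) and 2) remain valid with a lower reflecting boundary at or below $y$ and an upper one at $n$.

*Proof:* For 1), let $V(x)=\iint_{y<w'<w<x}e^{\gamma(G(w)-G(w'))}dw'\,dw$. Then $V''-\gamma G'V'\le1$, so optional stopping bounds the probability by $t/V(z)$. Part 2) is comparison with the stationary process reflected at $y$. Part 3) is the formula for the mean hitting time.

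For 4), change time by the factor $\gamma$. An increasing path with speed $\max\{|G'|,\theta\}$ has bounded duration, and its action is at most $\int_y^z((G')^++\theta)$. The Freidlin–Wentzell lower bound [7, Ch. 4] gives each tube around a fixed path probability at least $\exp(-\gamma[\text{action}+o(1)])$. Prolong the path slightly beyond $z$ and take $\theta$ small. ■

## V. Convergence Time Analysis: Upper Bound

The potential $G_-$ has depth at most $H+O(\eta)$ and grows quadratically. For it, the bound in Lemma 4, part 3), is at most $\exp(\gamma[H+C_3\eta])+C\ell$. Define
$$\gamma_*=\frac{(\kappa-\eta)\ell}{H+C_3\eta},\qquad q_*=\frac1{2\gamma_*}.$$
Our rule is
$$\sigma=n^{(\kappa-1)/2}\ \text{ while }q>q_*,\qquad\sigma=n^{-3}\ \text{ afterwards.}\tag{13}$$

### A. Descent to a Low Level

Call $x$ *sorted* if, with $\gamma=1/(2q(x))$, at most $\gamma^{-3}n$ coordinates exceed $u/2$ in modulus and $q_{\rm far}(x)\le\gamma^{-3}$. In the next lemma, constants may also depend on $A$ and $q_0$.

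*Lemma 5:* Let $P_0\in\mathcal S(A)$. With probability $1-o(1)$, rule (13) reaches a sorted point with $c\le q\le q_0$ within $O(n)$ successes, and $a\ge c$ along the way.

*Proof:* For a law $\nu$ on $\Re$, define $q$, $a^2$ and $b$ as the means of $g$, $g'^2$ and $g''$. Consider the equation
$$dY=-\bar\beta(t)g'(Y)dt+\sqrt2\,dW,\qquad\bar\beta=b(\nu_t)^+/a(\nu_t)^2,\tag{14}$$
where $\nu_t$ is the law of $Y_t$. Suppose that initially $q\le A$ and $a\ge a_0>0$. Picard iteration gives a unique solution as long as $a$ stays away from zero. Along it, $\dot q=b-b^+\le0$.

*The solution never freezes.* Let $S$ and $J$ be the entropy and the Fisher information of $\nu_t$. For $t>0$,
$$\dot S=J-\bar\beta b=\int\big((\ln\nu_t)'+\bar\beta g'\big)^2d\nu_t=:I\ge0.\tag{15}$$
During an initial time depending only on $A$ and $a_0$ we have $a\ge a_0/2$, so $\bar\beta$ is bounded. Stam's inequality $J\ge2\pi e\,e^{-2S}$ gives $(e^{2S})'\ge4\pi e-Ce^{2S}$. Thus $S\ge-C$ at the end of this time, and by (15) ever after.

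The set $\{|g'|\le\theta\}$ has vanishing length as $\theta\to0$, and the second moment of $\nu_t$ is bounded. A lower bound on $S$ therefore forces a lower bound on $a$. So the solution exists for all times, with $a\ge c$, $q\ge c$ and $\bar\beta\le C$.

*The solution approaches equilibrium.* Let $\pi_\gamma\propto e^{-\gamma g}$, and let $\mathcal K$ be the minimum over $\gamma$ of the relative entropy of $\nu_t$ with respect to $\pi_\gamma$. The minimizer has the same $q$ as $\nu_t$. Moreover $\mathcal K=S_{\max}(q)-S$, where the maximal entropy $S_{\max}(q)$ increases with $q$. Hence $\dot{\mathcal K}\le-I$.

If $\bar\beta$ is below a small constant, then $I\ge(\sqrt J-\bar\beta a)^2\ge c$ by the Cramér–Rao inequality. Otherwise $\pi_{\bar\beta}$ is a bounded perturbation of a Gaussian law, and its logarithmic Sobolev inequality [3, Ch. 5] gives $I\ge c\mathcal K$. For any $\theta\in(0,1)$ we thus have $\mathcal K\le\theta$ at a time $\bar t=\bar t(A,a_0,\theta)$.

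*The algorithm follows the solution.* Start (14) from the empirical law of the current coordinates. Let $Y_i$ solve the same equation, with this deterministic $\bar\beta$, driven by $W_i$ and started at $X_i$.

While $a\ge c$, we have $Z_0=O(\ell)$, $k+U=k^++O(\ell)$ and $\max_{i,t\le\tau}|W_i|\le\sigma\ell$ in every step, with probability $1-n^{-3}$. By Lemma 1, a success then equals the increment of $\sqrt2W$, minus $\tau(b^+/a^2)\nabla f$, plus a vector of length $o(\tau\sqrt n)$.

The functions $a$ and $b$ are $C/\sqrt n$-Lipschitz, and $(Y_i(t))_{i\le n}$ is a Lipschitz function of $W$ for $t\le\bar t$. By Gaussian concentration, $a(Y(t))$ and $b(Y(t))$ are within $o(1)$ of $a(\nu_t)$ and $b(\nu_t)$. Gronwall's inequality now gives $\max_{t\le\bar t}|X(t)-Y(t)|=o(\sqrt n)$ with probability $1-n^{-2}$.

*Iteration.* If $q>q_0$ at time $\bar t$, then $S\ge S_{\max}(q_0/2)-1$. This bounds $a$ below in terms of $A$ and $q_0$ only. Choose $a_0$ below both half this bound and $A^{-1/2}$. The argument can then be repeated over successive periods of length $\bar t$.

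By (5), each success gains at least $c$ with probability at least $1/3$. So after $O(n)$ successes, which make $O(n^\kappa)$ periods, a period ends with $c\le q\le q_0$.

By Laplace's method, the corresponding $\pi_\gamma$ has $\gamma$ of order $1/q$ and gives mass $e^{-c\gamma}$ to $\{|y|>u/4\}$. Pinsker's inequality transfers this bound to $\nu_{\bar t}$, with error $\sqrt\theta$. The variational inequality for relative entropy bounds the mean of $(|y|-R/2)_+^2$ by $\theta+e^{-c\gamma}$. Concentration transfers both bounds to $X$. For $\theta$ small enough, the point is sorted. ■

### B. Slow Cooling and Final Descent

*Proof of Theorem 2.1:* Start from the point given by Lemma 5. Divide the range down to $q_*$ into $O(\ln\ell)$ *stages*, in each of which $q$ falls by a factor between $1+\eta$ and $(1+\eta)^2$.

Consider a stage that starts at a sorted point, and let $\gamma=1/(2q)\in[\gamma_0,\gamma_*]$ there. Restart the clock and Proposition 1. We claim that, outside a negligible event, the stage is calm throughout, lasts between $cn^\kappa$ and $Cn^\kappa$, and ends at a sorted point.

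As long as the state is calm, $a^2\ge c/\ell$ and the steps are small. By (1), (5) and (12), each gain is at most $Cq$ times a variable with exponential tail, and at least $cq$ with probability $1/3$. A calm stage therefore takes between $cn$ and $Cn$ successes. Since $n\sigma^2=n^\kappa$, this gives the stated duration.

Lemma 3 applies up to the first time that is not calm. Take a coordinate that starts in $[-u/2,u/2]$. By Lemma 4, part 2), its two comparison diffusions exceed $3u/4$ at a given grid time with probability at most $e^{-c\gamma}$. Hoeffding's inequality and (10) give
$$\mu(t)\le\gamma^{-3}+e^{-c\gamma}+C\rho.$$
By Lemma 2 the state is still calm. So calmness is never lost.

By the choice of $\gamma_*$, each comparison diffusion reaches $0$ in expected time at most $2n^{\kappa-\eta}$, from any starting point. It does so before time $n^{\kappa-\eta/2}$, except with probability $\exp(-cn^{\eta/2})$. Afterwards it exceeds $u/4$ at a given time with probability at most $e^{-c\gamma}$. Hence at most a fraction $e^{-c\gamma}+C\rho$ of the coordinates exceed $u/2$ at the end of the stage. Lemma 2 bounds $q_{\rm far}$, and the claim follows.

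Now condition on the start of the last stage, where $\gamma=(1-O(\eta))\gamma_*$. Let $\mathcal A_i$ be the event that coordinate $i$ is regular, and that both its comparison diffusions visit $0$ before time $n^{\kapp a-\eta/2}$ and then stay below $z_1-u$ until time $Cn^\kappa$. These events are independent. Since $G_-(z_1-u)=M-O(\eta)$, Lemma 4, part 1), gives
$$P(\mathcal A_i^c)\le2n^{-10}+Cn^\kappa e^{-\gamma(M-O(\eta))}\le2n^{-10}+n^{-\kappa/D+O(\eta)}.$$
Consequently
$$P\Big(\bigcap_i\mathcal A_i\Big)\ge(1-o(1))\exp\big(-n^{1-\kappa/D+O(\eta)}\big).\tag{16}$$
By the choice of $\iota$, negligible events have probability of smaller order than this. So, with probability as in (16), the last stage ends with all $|X_i|\le z_1-3u/4$.

The rule now switches to $\sigma=n^{-3}$. While $f\ge\Delta$ and all $|X_i|\le z_1-u/2$, we have $a^2\ge c/n$. The steps are then small and succeed with probability at least $c$. By (5), $O(n^4)$ successes bring $f$ below $\Delta$. They take time $O(n^{-2})<h$. With probability $1-o(1)$ all coordinates are regular, and (11) keeps them below $z_1-u/2$ in modulus.

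Before the switch there are $O(n\ln\ell)$ successes. By Lemma 1 the success probability is at least $\exp(-Cn^\kappa\ell)$ throughout. Outside a negligible event, the total waiting time is at most $\exp(O(n^\kappa\ell))$ iterations. Apply the argument with a slightly smaller $\kappa$ and with $\eta$ small enough. ■

## VI. Convergence Time Analysis: Lower Bound

We now allow an arbitrary rule and stop the run after $\exp(n^\kappa)$ iterations. By elitism, $q\le q_0$ throughout.

### A. The Available Time

The first step shows that, whatever the rule, the diffusion time is at most logarithmic in the number of iterations.

*Lemma 6:* Outside a negligible event, all successful steps are small and the run lasts at most $Cn^\kappa$.

*Proof:* We first show that every step size has success probability
$$p\le2\exp(-c\min\{r^2/a^2,n\}).\tag{17}$$
If $\sigma$ is below a small constant $\sigma_0$, then (4) gives $\Psi\ge\omega r^2/8$ except with probability $e^{-cn}$. Hence $p\le e^{-cn}+\Phi(-\omega r/(8a))$.

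If $\sigma\ge\sigma_0$, a success must place three quarters of the coordinates in $\{g\le4q_0\}$. Each lands there independently with probability at most $C\sqrt{q_0}/\sigma_0\le1/16$, so $p\le4^{-n}$. This proves (17), and with it the first assertion.

Call a success *lucky* if $r^2/a^2\ge C'n^\kappa$, with $C'$ large. By (17), the sum of $r^2/a^2$ over the small lucky successes has a bounded exponential moment. The sum is therefore $O(n)$ outside a negligible event, and these steps contribute time $O(1)$.

Every other success has $r^2\le C'n^\kappa\min\{ra,a^2\}$. By (5) and an exponential supermartingale,
$$\sum_j\min\{r_ja_j,a_j^2\}\le C\Big(n+\sum_jd_j\Big)\le Cn$$
outside a negligible event. The total time is $\sum r_j^2/(2n)$, which completes the proof. ■

### B. Retention in the Trap

We need one deterministic consequence of (7). Let $0<\theta\le u/4$ be fixed and let $i$ be regular. Suppose $\tilde X_i\ge z_1+3\theta$ at the start of an interval on which $\sqrt2W_i$ oscillates by at most $\theta$. The drift is at least $c\theta\beta$ on $[z_1+\theta,z_2-u]$. Hence $\tilde X_i\ge z_1+2\theta$ throughout, and for some constant $K(\theta)$
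$$\int\beta\,dt\ge K(\theta)\quad\Longrightarrow\quad\tilde X_i\ge z_2-u-\theta\ \text{ at the end of the interval.}\tag{18}$$
A complete window is *frozen* if $\int\beta\,dt\ge K:=K(u/4)$ on it. Every other window is *warm*.

Put
$$\gamma_l=(1+\eta)^l\gamma_0,\qquad T_l=\lceil\exp(\gamma_l[H-C_4\eta])\rceil.$$
Stage $l$ is now the period in which $1/(2\gamma_{l+1})<q\le1/(2\gamma_l)$. The first stage with $T_l\ge n^{\kappa+\eta}$ is declared the last and includes all remaining time. There are $O(\ln\ell)$ stages, and $\gamma_l\le(\kappa/H+O(\eta))\ell$ in each.

A *pattern* is a sequence of consecutive intervals with grid endpoints. Each interval is labeled either "frozen" or by a stage index. Stage indices increase strictly, and an interval labeled $l$ has length at most $2T_l$. A run *follows* the pattern if the windows labeled frozen are frozen, and $q\le1/(2\gamma_l)$ on the interval labeled $l$.

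*Lemma 7:* For each pattern there is an event of probability at least $1/2$, determined by the increments of $W_i$ during the pattern, with the following property. If it occurs, $i$ is regular, the run follows the pattern, and $\tilde X_i\ge z_2-3u$ initially, then $\tilde X_i\ge z_1+u/2$ throughout.

*Proof:* Define a process starting at $z_2-3u$. On an interval labeled $l$ it has noise $\sqrt2\,dW_i$ and drift $\gamma_l'|g'|$, and it is reflected downward at $z_2-u$. Across a frozen interval it is reset to $z_2-3u$. By (11) and (18), it suffices to show that it avoids $z_1+u$ with probability at least $1/2$.

Choose a smooth nonincreasing $\hat g$ that equals $g$ on $[z_1+u,z_2-4u]$, is constant from $z_2-3u$ on, and satisfies $|\hat g'|\le|g'|$. Put
$$V_l(y)=\exp\big((1-\eta)\gamma'_l[\hat g(y)-g(z_1+u)]\big).$$
The generator applied to $V_l$ is at most
$$(1-\eta)\gamma_l'V_l\,\big(\hat g''-\eta\gamma'_l|g'||\hat g'|\big).$$
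This is negative on $[z_1+u,z_2-4u]$ and at most $\exp(-\gamma_l[H-O(\eta)])$ on the rest of the interval.

Neither an increase of $l$ nor a reset increases $V_l$, and $V_l(z_1+u)=1$. Optional stopping bounds the escape probability by
$$e^{-\gamma_0H/2}+\sum_l2T_l\exp(-\gamma_l[H-O(\eta)]).$$
This is below $1/2$ when $C_4$, and then $\gamma_0$, are large. ■

### C. Refilling of the Trap

Lemma 7 says that the trap can be emptied only by staying long in some stage. We show that such a stay also refills it.

*Proof of Theorem 2.2:* Put
$$N(t)=\#\{i\mid|X_i(t)|\ge z_2-2u\},\qquad N_*=n^{1-\kappa/D-C_5\eta},$$
where $C_5$ is large and $\eta$ is small enough to keep the exponent positive. By (10), we may assume that fewer than $N_*/8$ coordinates are irregular.

Below we apply Chernoff or Hoeffding bounds to events that are independent across coordinates, given the past at a deterministic grid time. Each application fails with probability at most $e^{-cN_*}$. We apply them simultaneously for all grid times, all stage indices, and all patterns with $O(\ln\ell)$ intervals. There are only $\exp(O(\ell\ln\ell))$ such choices, so we may afterwards select them according to the run.

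Let $t_*$ be the last grid time in the run with $N(t_*)\ge N_*$. It exists because $N(0)\ge N_*$.

*Claim:* No warm window starts at a time $t\ge t_*$ for which $[t,t+T_l]$ lies within a stage $l$.

Suppose that one does, and write $\gamma=\gamma_l$. We obtain a contradiction in three steps.

*1) Few coordinates are near the barrier or beyond it.* Fix a small $\delta<u/8$, and put $\lambda=6+3LKe^{LK}$. Consider a regular coordinate with $X_i(t)\ge z_1-\delta$. Require the increment of $\sqrt2W_i$ on the window to stay within $\delta$ of a straight line of total rise $\lambda\delta$. Require also that its oscillation on $[t+h,t+1]$ be at most $\delta$. By the Cameron–Martin formula, this has probability at least $c\exp(-\lambda^2\delta^2/(4h))$. That exceeds $n^{-\eta}$ if the constant $\delta$ is small enough.

Put $y=z_1-\tilde X_i$. Until $\tilde X_i$ reaches $z_2-u$, equation (7) gives
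$$y(t+s)\le3\delta-\lambda\delta s/h+L\int_t^{t+s}y^+\beta\,dt',\qquad s\le h.$$
The window is warm, so Gronwall's inequality gives $y^+\le3\delta e^{LK}$, and hence $y(t+h)\le-3\delta$. If $\tilde X_i$ does reach $z_2-u$, it ends the window at most $2\delta$ below that level. In both cases (18) applies on $[t+h,t+1]$ with $\theta=\delta$, provided that $\gamma_0\ge4K(\delta)$. The coordinate is then counted by $N(t+1)$.

The negative side is symmetric. Since $N(t+1)<N_*$, at most $4n^\eta N_*\le n^{1-c}$ coordinates satisfy $|X_i(t)|\ge z_1-\delta$.

*2) The state is calm on $[t+1,t+T_l]$.* Let $c_\delta>0$ be the minimum of $g'$ on $[u/2,z_1-\delta/2]$. Consider the process started at $z_1-3\delta/4$, reflected at $u/2$, with drift $-\gamma'\max\{g',c_\delta\}$. By (11), it dominates each remaining regular coordinate until it reaches $z_1-\delta/2$.

Its drift is at most $-c\gamma$. Except with probability $e^{-c\gamma}$, it therefore reaches $u/2$ first, within one time unit. By Lemma 4, it later climbs to $z_1-\delta/2$ with probability at most
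$$T_le^{-\gamma(M-O(\eta))}\le e^{-c\gamma},$$
and it exceeds $3u/4$ at a given later time with probability at most $e^{-c\gamma}$.

Treating both signs, we get $\mu\le e^{-c\gamma}+n^{-c}$ on $[t+1,t+T_l]$. Since $q_{\rm far}(P_0)=0$ and $\gamma_0\le\gamma\le C\ell$, Lemma 2 gives calmness.

*3) The trap refills.* At time $t+1$, at least $n/2$ coordinates lie in $[-u,u]$. By Lemma 3, the regular ones among them are bounded below, up to $O(\eta)$, by $G_+$-diffusions started at $-2u$.

Such a diffusion reaches $-z_1+u$ within time $T_l$ with probability at most $1/4$, by the mirror image of Lemma 4, part 1). From any point above that level, it reaches $z_2-u$ in the next time unit with probability at least $e^{-\gamma(M+O(\eta))}$, by part 4). Summing over the time unit of first arrival, we see that it reaches $z_2-u$ before $t+T_l-2$ with probability at least
$$\min\Big\{\tfrac14,\ \tfrac12(T_l-3)e^{-\gamma(M+O(\eta))}\Big\}\ge e^{-\gamma(\Delta+O(\eta))}\ge n^{-\kappa/D-O(\eta)}.$$

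The arrival is a stopping time of $W_i$. From it, the argument of Lemma 7 keeps the coordinate above $z_1+u/2$ until $t+T_l-1$, with conditional probability at least $1/2$. With a further constant probability, $\sqrt2W_i$ oscillates by at most $\delta$ in the last time unit, and (18) applies.

These events are independent across coordinates, and their expected number is at least $n^{1-\kappa/D-O(\eta)}$. For $C_5$ large we obtain $N(t+T_l)\ge N_*$. This contradicts the definition of $t_*$ and proves the claim.

Now consider the windows after $t_*$ that start in a given stage $l$. Those before the first warm one are frozen. By the claim, the rest have total length at most $2T_l$. So from $t_*$ to its end, the run follows a pattern with $O(\ln\ell)$ intervals.

At least $N_*$ coordinates are trapped at $t_*$. The event of Lemma 7, or its mirror image, occurs for at least $N_*/4$ of them, and one of these is regular. That coordinate has modulus above $z_1$ at the end of the run. The final fitness is therefore at least $\Delta$, and by elitism $T>\exp(n^\kappa)$.

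The excluded events have total probability at most $\exp(O(\ell\ln\ell)-cN_*)$. Taking $C_5\eta<\epsilon$ completes the proof. ■

## VII. Conclusion

On landscapes satisfying $\mathcal R$, one ratio of fitness values determines the worst-case exponent of the global hitting time of the (1+1)EA with normal mutation. A single run attains an exponent below $1$ exactly when the innermost trap is shallower than its height above the optimum. With restarts the exponent is $1-\Delta/M$, which is always below $1$ and always below the single-run exponent. Two step sizes suffice, and no adaptation improves on them.

The results are asymptotic, and we make no claim about moderate dimensions. The upper bound covers uniform initialization in a box. The lower bound is proved for starting points of low fitness with enough trapped coordinates, and we have not extended it to uniform initialization. It also remains open whether the same exponents hold for the uniform mutation inside the sphere used in [1], and how they change for elitist populations.
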